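# Critical scale of the Laplace-MMD normality test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace-MMD test of Kellner and Celisse first rescales the data so that the largest null eigenvalue λ is below 1. We show that this apparently harmless step hides a phase transition at λ = 1/2. The null limit of the statistic is a sum of weighted chi-squares below 1/2 and is Gaussian at 1/2. Above 1/2 it is stable or a quadratic function of stable vectors, depending on the multiplicity of λ. We also compute the exact detection boundary of the test against sparse contaminations, at every scale and in any separable Hilbert space. In $\mathbb R^d$ this boundary is optimal against all regular contaminations if and only if the null covariance is $I/2$.

## 1 Introduction

Kernel tests depend on a scale parameter. In the Laplace-MMD (L-MMD) test [KC14], a sample is compared with $\mathcal N(0,\Sigma)$ through the kernel $e^{\langle y,y'\rangle}$, and the largest eigenvalue λ of Σ must be smaller than 1. Since the data can be multiplied by a constant, every λ in (0,1) is available, and [KC14] does not distinguish between them. Does the choice matter, and is there a best one?

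The existing theory of such tests relies on square integrability. The chi-square limit invoked in [KC14], like the Hilbert space central limit theorem used in [KC19], requires λ < 1/2. The related moment generating function statistic of [HJ19] is defined when its weight parameter exceeds 1, but its null limit is obtained only above 2, as in [HV20]. However, the first experiment of [KC14] is run at exactly λ = 1/2.

This paper treats the whole range 0 < λ < 1 and shows that λ = 1/2 is the only scale at which L-MMD can be optimal against sparse alternatives. Section 2 recalls the test and the benchmark for sparse detection. Section 3 gives the null limits, also with estimated parameters. Section 4 studies the Type-I and Type-II errors, and Section 5 works out examples. The longer proofs are in the appendices.

## 2 L-MMD and sparse mixture tests

### 2.1 Framework

Let $Y_1,\dots,Y_n$ be i.i.d. in a separable real Hilbert space $H$. The null distribution is $P_0=\mathcal N(0,\Sigma)$, where Σ is a fixed trace-class operator whose largest eigenvalue λ ∈ (0,1) has multiplicity $m$. Let Σ′ be the restriction of Σ to the orthogonal complement of the top eigenspace, and let λ′ < λ be its norm. Points are written $y=(\sqrt\lambda\,g,w)$, so that under $P_0$
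$$Y=(\sqrt\lambda\,G,W),\qquad G\sim\mathcal N(0,I_m)\text{ and }W\sim\mathcal N(0,\Sigma')\text{ independent}.$$
A prime on a random variable denotes an independent copy. We set
$$\ell=\log n,\qquad b=\sqrt{2\ell},\qquad \kappa=\max(\lambda,1/2).$$

### 2.2 The Laplace-MMD

Let $\bar\phi$ be the feature map of $\bar k(y,y')=e^{\langle y,y'\rangle}$, so that $\|\bar\phi(y)\|=e^{\|y\|^2/2}$. Put $\bar\mu_P=\mathbb E_P\bar\phi(Y)$, $\bar\mu_0=\bar\mu_{P_0}$ and $L(P,P_0)=\|\bar\mu_P-\bar\mu_0\|$. The statistic $n\hat L^2$ of [KC14] is
$$T_n=\frac1{n-1}\sum_{i\ne j}h(Y_i,Y_j),\qquad h(y,y')=\langle\bar\phi(y)-\bar\mu_0,\bar\phi(y')-\bar\mu_0\rangle .$$
The test rejects when $T_n>\hat q$. Here $\hat q$ is either the exact null $(1-\alpha)$-quantile, or a given order statistic of a fixed number of independent null copies of $T_n$.

### 2.3 Sparse mixtures

A sparse alternative has the form
$$P_n=(1-n^{-\beta})P_0+n^{-\beta}Q_n,\qquad 1/2<\beta<1. \tag{1}$$
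When $Q_n$ is a shift of $P_0$ by $\sqrt{2r\log n}$ standard deviations, detection is possible for β below, and impossible for β above, the value [I97, DJ04]
$$\beta^*(r)=\tfrac12+r\quad(r\le\tfrac14),\qquad \beta^*(r)=1-(1-\sqrt r)_+^2\quad(r>\tfrac14). \tag{2}$$
Higher criticism attains the optimal boundary for general univariate $Q_n$ [CW14]. For univariate shifts, a procedure based on the empirical moment generating function has the local power of the generalized likelihood ratio test [PS20]. Multivariate boundaries were obtained through large deviations in [K21]. However, the optimal test studied there is built from the likelihood ratio, so it generally requires knowing $Q_n$.

## 3 Null distribution at every scale

### 3.1 Limit laws

For $0<p<2$, let $\mathcal S_p$ be the stable variable with
$$\log\mathbb Ee^{it\mathcal S_p}=\int_0^\infty\big(e^{itx}-1-itx\chi(x)\big)\,p\,x^{-p-1}dx,$$
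where $\chi=0$ if $p<1$, $\chi=\mathbf 1_{(0,1]}$ if $p=1$, and $\chi=1$ if $p>1$.

For λ > 1/2, let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, with independent marks $W_j\sim\mathcal N(0,\Sigma')$. Define
$$\mathsf S=\lim_{t\to\infty}\Big[\sum_{\tau_j<t}\tau_j^{-\lambda}\bar\phi(W_j)-\frac{t^{1-\lambda}}{1-\lambda}\mathbb E\bar\phi(W)\Big],\qquad \mathsf D=\sum_j\tau_j^{-2\lambda}e^{\|W_j\|^2}.$$
Both converge in probability (Appendix A, Step 3). Let $(\mathsf S_\pm,\mathsf D_\pm)$ be two independent copies.

### 3.2 The L-MMD statistic

**Theorem 3.1 (Null limit).** *Under $P_0$, $T_n/s_n$ converges in law to a variable $Z$ without atoms, as follows.*

1. *If λ < 1/2, then $s_n=1$ and $Z$ is a centered sum of weighted chi-squares.*
2. *If λ = 1/2, then $Z\sim\mathcal N(0,1)$ and*
$$s_n^2=\frac{2\,\ell^{m/2}}{\Gamma(1+m/2)\,\det(I-4\Sigma'^2)^{1/2}}.$$
3. *If λ > 1/2 and $m=1$, then $s_n=n^{2\lambda-1}(4\pi\ell)^{-\lambda}$ and*
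$$Z=\|\mathsf S_+\|^2-\mathsf D_++\|\mathsf S_-\|^2-\mathsf D_- .$$
4. *If λ > 1/2 and $m\ge2$, then $Z=\mathcal S_{1/\lambda}$ and*
$$s_n=2n^{2\lambda-1}\left[\frac{(m-1)\,\ell^{(m-3)/2}\log\ell}{8\sqrt\pi\,\Gamma(m/2)\det(I-\Sigma'^2/\lambda^2)^{1/2}}\right]^{\lambda}.$$

Case 1 is classical [S80, Section 5.5.2], since $\mathbb Eh^2<\infty$ there. The other cases are proved in Appendix A. In all four, $ns_n=n^{2\kappa+o(1)}$.

The threshold comes from the identity
$$e^{-|g|^2/4}\,e^{\langle g,g'\rangle/2}\,e^{-|g'|^2/4}=e^{-|g-g'|^2/4}. \tag{3}$$
At λ = 1/2 the kernel acts on the top eigenspace as a convolution, so the tails of the sample receive the same weight as its center.

A Gaussian-to-stable transition is known for sums of independent random exponentials [BBM05]. Iterated logarithms and a dependence on $m$ also occur for the diameter of a Gaussian sample [MR93, JJ15, DFS15]. The proof of case 4 borrows the radial truncation of [JJ15] and the point process approach to U-statistics of [DDMS02].

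### 3.3 Biased statistic and estimated parameters

The later version [KC19] of the test keeps the diagonal terms and estimates the parameters. Let $S_n=\sum_i(\bar\phi(Y_i)-\bar\mu_0)$ and
$$V_n=\frac{\|S_n\|^2}n,\qquad \hat V_n=n\Big\|\frac1n\sum_i\bar\phi(Y_i)-\bar\mu_{\mathcal N(\hat\mu,\hat\Sigma)}\Big\|^2,$$
where $\hat\mu,\hat\Sigma$ are the empirical mean and covariance. The statistic $\hat V_n$ is defined with probability tending to one. Set
$$d_n=\left[\frac{n\,\ell^{m/2-1}}{\Gamma(m/2)\det(I-\Sigma'/\lambda)^{1/2}}\right]^{2\lambda},\qquad e_n=\mathbb E\big[e^{\|Y\|^2}\mathbf 1\{e^{\|Y\|^2}\le d_n\}\big].$$

**Theorem 3.2 (Biased statistic).** *Under $P_0$, the following hold for $V_n$, and also for $\hat V_n$.*

1. *If λ = 1/2, then $V_n-e_n=s_nZ_n+(d_n/n)\tilde Z_n$, where $(Z_n,\tilde Z_n)$ converges in law to a pair of independent variables $\mathcal N(0,1)$ and $\mathcal S_1$.*
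2. *If λ > 1/2 and $m=1$, then $V_n/s_n\Rightarrow\|\mathsf S_+\|^2+\|\mathsf S_-\|^2$.*
3. *If λ > 1/2 and $m\ge2$, then $nV_n/d_n\Rightarrow\mathcal S_{1/(2\lambda)}$.*

The proof is in Appendix B. Two consequences are worth noting.

- For λ ≥ 1/2, estimating the parameters does not change the null limit.
- At λ = 1/2, the competing scales are $\ell^{m/4}$ and $\ell^{m/2-1}$. The limit is therefore Gaussian for $m\le3$, 1-stable for $m\ge5$, and a convolution of the two for $m=4$.

## 4 Theoretical assessment

### 4.1 Type-I error

**Proposition 4.1 (Type-I error).** *Let λ = 1/2. The region $\{T_n>z_{1-\alpha}s_n\}$, where $z_{1-\alpha}$ is the standard normal quantile, has asymptotic level α. Any threshold that is bounded in probability gives a Type-I error tending to 1/2.*

*Proof.* Apply Theorem 3.1 and note that $s_n\to\infty$. ∎

The Monte Carlo calibration of [KC14] uses no limit law and remains valid at every scale.

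### 4.2 Type-II error

Consider (1) under the following assumptions.

- **(LD)** Under $Q_n$, $Y/b$ satisfies a large deviation principle in $H$ with speed ℓ and a rate function $J$ with compact level sets. That is, $\mathbb P(Y/b\in A)$ is at most $n^{-\inf_AJ+o(1)}$ for closed $A$, and at least $n^{-\inf_AJ+o(1)}$ for open $A$.
- **(R)** Every $y$ with $J(y)=1-\beta$ is a limit of points where $J<1-\beta$.

Condition (R) fails only when $1-\beta$ is a local minimum value of $J$. It therefore excludes at most countably many β, and none if $J$ is convex. Both assumptions hold for $Q_n=\mathcal N(b\theta,\Sigma_1)$, with any $\theta\in H$ and any covariance $\Sigma_1$.

**Theorem 4.2 (Exact detection boundary).** *Assume (LD) and (R), and let*
$$\beta_L=1-\inf_{y\in H}\big\{J(y)+(\kappa-\|y\|^2)_+\big\}.$$
*If $\beta<\beta_L$, the Type-II error of L-MMD tends to 0. If $\beta>\beta_L$, its power minus its Type-I error tends to 0.*

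The proof is in Appendix C. The next result compares $\beta_L$ with the best possible boundary. Its first item is the Hellinger bound of [CW14, K21] in the present notation.

**Theorem 4.3 (Optimal scale).** *Let $H=\mathbb R^d$ with Σ invertible. Assume (LD), and that $Q_n$ has a density with $q_n(by)\le n^{-J(y)+o(1)}$ uniformly on compact sets. Put*
$$\beta^*=1-\inf_y\big\{J(y)+\tfrac12(1-\|\Sigma^{-1/2}y\|^2)_+\big\}.$$

1. *If $\beta>\beta^*$ in (1), every test is asymptotically powerless.*
2. *If $\Sigma=I/2$, then $\beta_L=\beta^*$ for every such $(Q_n)$.*
3. *If $\Sigma\ne I/2$, there is a Gaussian shift with $\max(\beta_L,1/2)<\beta^*$.*

*Proof.* Let $\varepsilon=n^{-\beta}$ and $\mathcal E=\{y:\|\Sigma^{-1/2}y\|\le b\}$. For the densities of $P_n$ and $P_0$, the quantity $(\sqrt{p_n}-\sqrt{p_0})^2$ is at most $\varepsilon^2p_0$ where $q_n\le p_0$. Elsewhere it is at most $\min(\varepsilon^2q_n^2/p_0,\varepsilon q_n)$. Hence
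$$n\int(\sqrt{p_n}-\sqrt{p_0})^2\le n\varepsilon^2+n\varepsilon^2\int_{\mathcal E}\frac{q_n^2}{p_0}+n\varepsilon Q_n(\mathcal E^c)\le n^{1-2\beta}+n^{2(\beta^*-\beta)+o(1)}+n^{\beta^*-\beta+o(1)}.$$
This tends to 0, and so does the total variation distance between the laws of the samples. This proves item 1.

For item 2, the two formulas coincide. For item 3, apply (4) below with small $r$ and compare with $\beta^*=1/2+r$. Take ν = λ if λ > 1/2, and an eigenvalue ν < 1/2 otherwise. ∎

Any invertible Σ can be mapped linearly to $I/2$. After this step, L-MMD attains the optimal boundary under (R) without knowing β or $Q_n$. The price against dense alternatives is only logarithmic.

**Proposition 4.4 (Dense alternatives).** *Let λ ≥ 1/2, let $Q$ have bounded support, and let the data follow $(1-\varepsilon_n)P_0+\varepsilon_nQ$. If $n\varepsilon_n^2/s_n\to c\in[0,\infty)$, then $T_n/s_n\Rightarrow Z+cL^2(Q,P_0)$.*

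The proof is in Appendix C. The smallest detectable proportion has order $n^{-1/2}(\log n)^{m/8}$ at λ = 1/2. Above 1/2 it deteriorates to $n^{-(1-\lambda)+o(1)}$.

## 5 Examples

### 5.1 Gaussian shifts

Let $u$ be a unit eigenvector of Σ with eigenvalue ν > 0, and let $Q_n=\mathcal N(\sqrt{2r\nu\log n}\,u,\Sigma)$. Then $J(\Sigma^{1/2}x)=\|x-\sqrt r\,u\|^2$ for $x\perp\ker\Sigma$, and $J=\infty$ off the range of $\Sigma^{1/2}$.

Adding to $x$ a component $z\perp u$ raises $J$ by $\|z\|^2$ and lowers $(\kappa-\|y\|^2)_+$ by at most $\lambda\|z\|^2$. So $1-\beta_L=\min_{x\in\mathbb R}\{(x-\sqrt r)^2+(\kappa-\nu x^2)_+\}$, which gives
$$\beta_L=\begin{cases}1-\kappa+\dfrac{\nu r}{1-\nu},& r\le\kappa(1-\nu)^2/\nu,\\[2mm] 1-\big(\sqrt{\kappa/\nu}-\sqrt r\big)_+^2,&\text{otherwise.}\end{cases} \tag{4}$$
This curve coincides with (2) exactly when ν = λ = 1/2.

### 5.2 The design of Kellner and Celisse

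In [KC14, Section 5.1], $\Sigma=\frac12\mathrm{diag}(1,2^{-2},\dots,25^{-2})$, so λ = 1/2 and $m=1$. The statistic has Gaussian fluctuations of order $(\log n)^{1/4}$ and no chi-square limit. By (4), the test is optimal against shifts along the first axis. Along the $j$-th axis and for β ≤ 3/4, it needs $r$ to be $2j^2-1$ times the optimal value.

## 6 Conclusion

The rescaling step of L-MMD determines both its null distribution and what it can detect. Below λ = 1/2, the test misses detectable sparse mixtures. Above it, extreme pairs dominate the statistic and a power of $n$ is lost even against dense alternatives. With covariance $I/2$, the test shares the first-order optimality of higher criticism in every fixed dimension.

These results are asymptotic with Σ fixed. Since the normalizations involve logarithms, Monte Carlo calibration remains advisable in practice. The power on the boundary $\beta=\beta_L$, and the power with estimated parameters, are not treated here.

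## A Proof of Theorem 3.1

### A.1 Main proof

Constants $C$ do not depend on $n$. For a symmetric integrable kernel $f$, write $\mathbb Ef=\mathbb Ef(Y,Y')$, $f_1(y)=\mathbb Ef(y,Y')$ and
$$\Pi f(y,y')=f(y,y')-f_1(y)-f_1(y')+\mathbb Ef,\qquad U_n(f)=\sum_{i<j}\Pi f(Y_i,Y_j).$$
Then $T_n=2U_n(\bar k)/(n-1)$, and $\bar k=e^{\lambda\langle g,g'\rangle}M$ with $M=e^{\langle w,w'\rangle}$.

**1. Truncate the leading coordinates.**

For a radius $R$ with $n\mathbb P(|G|>R)\to0$, put
$$\bar k_R=\bar k\,\mathbf 1\{|g|,|g'|\le R\},\qquad \delta=\mathbb E[\bar\phi(Y)\mathbf 1\{|G|>R\}],\qquad \zeta(y)=\langle\bar\phi(y),\delta\rangle\mathbf 1\{|g|\le R\}.$$
With probability tending to one, all $|G_i|\le R$. On this event, expanding the inner products gives
$$U_n(\bar k)=U_n(\bar k_R)-(n-1)\sum_i\big(\zeta(Y_i)-\mathbb E\zeta\big)+\tbinom n2\|\delta\|^2. \tag{5}$$

**2. Prove the Gaussian limit (λ = 1/2).**

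Let $\mathcal K$ be the integral operator of $\bar k$ on $L^2(P_0)$. By (3), it is unitarily equivalent to the tensor product of convolution by $(2\pi)^{-m/2}e^{-|g|^2/4}$ and the operator with kernel $M$. The latter is Hilbert–Schmidt by Lemma A.1, so $\mathcal K$ is bounded.

Take $R=b+1$. Then $\|\delta\|^2\le\|\mathcal K\|\,\mathbb P(|G|>R)$ and $\mathbb E\zeta^2\le\|\mathcal K\|^2\,\mathbb P(|G|>R)$. Hence the last two terms of (5) are $o_P(n)$.

As $r\to\infty$,
$$\mathbb E\big[e^{\langle G,G'\rangle}\mathbf 1\{|G|,|G'|\le r\}\big]=(2\pi)^{-m}\iint_{|g|,|g'|\le r}e^{-|g-g'|^2/2}\,dg\,dg'\sim\frac{(r^2/2)^{m/2}}{\Gamma(1+m/2)}.$$
Let $f=\bar k_{b-1}\mathbf 1\{M\le\ell\}$. Both $\mathbb E\bar k_R^2$ and $\mathbb Ef^2$ are equivalent to $v_n:=s_n^2/2$. Since $f$ is $\bar k_R$ times an indicator, $\mathbb E(\bar k_R-f)^2=o(v_n)$. Lemma A.2 yields
$$U_n(\bar k)=U_n(f)+o_P(ns_n). \tag{6}$$

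Since $0\le f\le\bar k$, the operator with kernel $f$ has norm at most $\|\mathcal K\|$, and so does its compression $\Pi f$. It follows that
$$\mathbb E(\Pi f)^2=\mathbb Ef^2-2\mathbb Ef_1^2+(\mathbb Ef)^2\sim v_n .$$
Moreover, $\sup f$ and $\sup_y\mathbb Ef(y,Y')^2$ are at most $\ell^2e^{(b-1)^2/2}=o(n)$. The corresponding quantities for $|\Pi f|$ are then $o(n)$ too.

For the kernel $\Pi f$, the first two terms in Lemma A.3 are therefore $o(v_n)$. The third is the trace of the fourth power of the operator, which is at most $\|\mathcal K\|^2\mathbb E(\Pi f)^2=O(v_n)$. Since $v_n\to\infty$, the lemma proves case 2.

*In Steps 3–6, λ > 1/2 and $p=1/\lambda$. Fix $q\in(p,2]$ with $q\lambda'<1$, so that $\mathbb E\|\bar\phi(W)\|^q$ and $\mathbb EM^q$ are finite.*

**3. Treat a simple top eigenvalue.**

Let $m=1$, $c_n=(n/\sqrt{4\pi\ell})^\lambda=\sqrt{ns_n}$ and $X_i=e^{\lambda G_i^2/2}/c_n$. Up to an isometry,
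$$\bar\phi(Y_i)/c_n=X_i\,\psi(G_i)\otimes\bar\phi(W_i),\qquad\text{where }\langle\psi(g),\psi(g')\rangle=e^{-\lambda(g-g')^2/2}.$$
The variable $e^{\lambda G^2/2}$ has a regularly varying tail, and $n\mathbb P(X>x,\pm G>0)\to x^{-p}$. Karamata's theorem gives
$$n\mathbb E[X^q\mathbf 1\{X\le\epsilon\}]\to\frac{2p\,\epsilon^{q-p}}{q-p},\qquad n\mathbb E[X\mathbf 1\{X>\epsilon,\pm G>0\}]\to\frac{\epsilon^{1-p}}{1-\lambda}. \tag{7}$$

Let $D_n=\sum_ie^{\|Y_i\|^2}$. Split $S_n/c_n$ (each part being centered) and $D_n/c_n^2$ according to whether $X_i\le\epsilon$. By Lemma A.2 and (7), the small part of $S_n/c_n$ has $q$-th moment at most $C\epsilon^{q-p}+o(1)$. By subadditivity of $x^{q/2}$, the same bound holds for the moment of order $q/2$ of the small part of $D_n/c_n^2$.

In the large part of $S_n/c_n$, replace $\psi(G_i)$ by $\psi(b\operatorname{sign}G_i)$. The error tends to 0 in $L^1$. Indeed, $|G|-b\to0$ uniformly on $\{\epsilon<X\le K\}$, while $\{X>K\}$ contributes at most $CK^{1-p}+o(1)$ by (7). The unit vectors $\psi(b)$ and $\psi(-b)$ are asymptotically orthogonal.

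For each sign of $G_i$, the points $(X_i,W_i)$ with $X_i>\epsilon$ converge in law to the points $(\tau_j^{-\lambda},W_j)$ with $\tau_j<\epsilon^{-p}$. The two limits are independent. By (7), the centering converges to the one in the definition of $\mathsf S$, with $t=\epsilon^{-p}$.

Apply the moment bounds to $\{\epsilon'<X\le\epsilon\}$ and use Fatou's lemma. This shows that the truncations defining $\mathsf S$ and $\mathsf D$ are Cauchy in probability. Letting $n\to\infty$ and then $\epsilon\to0$ gives
$$c_n^{-2}\big(\|S_n\|^2,D_n\big)\Rightarrow\big(\|\mathsf S_+\|^2+\|\mathsf S_-\|^2,\ \mathsf D_++\mathsf D_-\big). \tag{8}$$
Since $(n-1)T_n=\|S_n\|^2-D_n$, the convergence in case 3 follows.

It remains to exclude atoms. Given the marks and $(\tau_j)_{j\ge2}$, the variable $\tau_1$ has a density, and $\|\mathsf S\|^2-\mathsf D$ is affine in $\tau_1^{-\lambda}$ with slope $2\langle\bar\phi(W_1),\mathsf S-\tau_1^{-\lambda}\bar\phi(W_1)\rangle$. Given the marks and $(\tau_j)_{j\ge3}$, this slope is affine in $\tau_2^{-\lambda}$ with coefficient $2e^{\langle W_1,W_2\rangle}>0$. It is thus almost surely nonzero, and $Z$ has no atom.

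**4. Control the truncation for a multiple eigenvalue.**

Let $m\ge2$, and define $R$ and $t_n$ by
$$e^{R^2/2}=n\ell^{m/2-1}\log\ell,\qquad e^{t_n}=\frac{m-1}{8\sqrt\pi\,\Gamma(m/2)}\,n^2\ell^{(m-3)/2}\log\ell .$$
Then $n\mathbb P(|G|>R)\asymp1/\log\ell$ and $\Delta:=R^2-t_n\sim\frac{m-1}2\log\ell$.

For $t\ge0$, the average of $e^{t\theta_1}$ over the unit sphere of $\mathbb R^m$ is at most $C(1+t)^{-(m-1)/2}e^t$. Using $2|g||g'|\le|g|^2+|g'|^2$ and Lemma A.1, we get
$$0\le\langle\bar\phi(y),\delta\rangle\le Cn^{-1}e^{\lambda R^2/2}(1+R|g|)^{-(m-1)/2}e^{\lambda|g|^2/2}e^{\|w\|^2/2}.$$
Let $\Lambda=\ell^{-(m-1)/2}e^{\lambda R^2}$. Integrating with Lemma A.1 gives $n^2\|\delta\|^2\le C\Lambda$ and $n^{q+1}\mathbb E\zeta^q\le C\Lambda^q$. By Lemma A.2, the last two terms of (5) are $O_P(\Lambda)$. They are negligible, because
$$\Lambda e^{-\lambda t_n}=\ell^{-(1-\lambda)(m-1)/2+o(1)}\to0.$$
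It remains to study $U_n(f)$, where $f=e^{-\lambda t_n}\bar k_R=f_0M$ and $f_0=e^{\lambda(\langle g,g'\rangle-t_n)}\mathbf 1\{|g|,|g'|\le R\}$.

**5. Compute the intensity of large pairs.**

The vectors $(G\pm G')/2$ are independent $\mathcal N(0,I_m/2)$, and $\langle G,G'\rangle$ is the difference of their squared norms. Rotate $G+G'$ onto the first axis. On $\{|G|,|G'|\le R\}$, the variable $\langle G,G'\rangle$ then has at $t>0$ the density
$$\rho(t)=\frac{e^{-t}}{\pi^{m/2}\Gamma(m/2)}\int_{\mathbb R^m}(t+|z|^2)^{m/2-1}e^{-2|z|^2}\,\mathbf 1\Big\{2|z|^2+2|z_1|\sqrt{t+|z|^2}\le R^2-t\Big\}dz .$$
The indicator forces $|z_1|\le(R^2-t)/(2\sqrt t)$. Hence $\rho(t)\le Ct^{(m-3)/2}(R^2-t)_+e^{-t}$ for $t\ge1$. For $t=t_n+s$ with $s$ fixed, rescale $z_1$ by $(R^2-t)/(2\sqrt t)$. Dominated convergence gives
$$\rho(t)\sim\frac{t^{(m-3)/2}\,\Delta\,e^{-t}}{2^{(m-1)/2}\sqrt\pi\,\Gamma(m/2)}.$$
By the choice of $t_n$,
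$$\tbinom n2\rho(t_n+s)\to e^{-s},\qquad \tbinom n2\rho(t_n+s)\le C(1+|s|)^2e^{-s}\quad(t_n+s\ge1). \tag{9}$$

Large pairs rarely share a point. Indeed, for $|g|\le R$,
$$\mathbb P(\langle g,G'\rangle>t)\le\frac Rt\,e^{-t^2/(2|g|^2)}\le\frac Rt\,e^{|g|^2/2-t}.$$
So for fixed $\epsilon>0$, Lemma A.1 gives
$$n^3\,\mathbb P\big(f_0(Y_1,Y_2)>\epsilon,\ f_0(Y_1,Y_3)>\epsilon\big)\le C_\epsilon n^3\ell^{-1}e^{-2t_n}\ell^{m/2-1}e^{R^2/2}=O(1/\log\ell). \tag{10}$$

**6. Pass to the stable limit.**

Let $\tilde f=f\mathbf 1\{f_0>\epsilon,\,f\le K\}$. By (9), for every Borel set $B\subset(0,K]$,
$$\tbinom n2\mathbb P(\tilde f\in B)\to\nu_{\epsilon,K}(B):=\int_{e^{\lambda s}>\epsilon}\mathbb P(e^{\lambda s}M\in B)\,e^{-s}ds .$$
By (10) and Lemma A.4, $\sum_{i<j}\tilde f(Y_i,Y_j)$ converges to the compound Poisson law with Lévy measure $\nu_{\epsilon,K}$, and the means converge too. This sum, once centered, differs from $U_n(\tilde f)$ by $(n-1)\sum_i(\tilde f_1(Y_i)-\mathbb E\tilde f)$. The variance of that difference is at most $K^2$ times the left side of (10).

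Two pieces of $f$ were discarded. For the small values, (9) gives
$$\limsup_n n^2\,\mathbb E[f^q\mathbf 1\{f_0\le\epsilon\}]\le C\int_{-\infty}^{p\log\epsilon}(1+|s|)^2e^{(q\lambda-1)s}ds,$$
which vanishes as $\epsilon\to0$. Here the region $\langle G,G'\rangle<1$ contributes $O(n^2e^{-q\lambda t_n})=o(1)$. For the large values,
$$\mathbb E[f\mathbf 1\{f_0>\epsilon,f>K\}]\le\mathbb E[f_0\mathbf 1\{f_0>\sqrt K\}]\,\mathbb EM+\mathbb E[f_0\mathbf 1\{f_0>\epsilon\}]\,\mathbb E[M\mathbf 1\{M>\sqrt K\}].$$
By (9) and λ < 1, the upper limit of $n^2$ times this bound vanishes as $K\to\infty$.

Lemma A.2 now shows that $\mathbb E|U_n(f-\tilde f)|\to0$ when $n\to\infty$, $K\to\infty$ and $\epsilon\to0$, in this order. Meanwhile $\nu_{\epsilon,K}$ increases to $\mathbb E[M^p]\,p\,x^{-p-1}dx$. Dominated convergence in the characteristic exponent yields $U_n(f)\Rightarrow(\mathbb EM^p)^\lambda\mathcal S_p$. Since $s_n=2n^{-1}e^{\lambda t_n}(\mathbb EM^p)^\lambda$, case 4 is proved. ∎

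### A.2 Auxiliary results

**Lemma A.1 (Gaussian integrals).** *For $t\ge0$ with $t\lambda'<1$,*
$$\mathbb Ee^{t\|W\|^2/2}=\det(I-t\Sigma')^{-1/2},\qquad\mathbb EM^t=\det(I-t^2\Sigma'^2)^{-1/2}.$$
*As $r\to\infty$, $\omega(r):=\mathbb P(|G|>r)\sim(r^2/2)^{m/2-1}e^{-r^2/2}/\Gamma(m/2)$. For $r\ge1$,*
$$\mathbb E[e^{a|G|^2/2}\mathbf 1\{|G|>r\}]\le C\omega(r)e^{ar^2/2}\qquad(a<1),$$
$$\mathbb E[(1+r|G|)^{-c}e^{a|G|^2/2}\mathbf 1\{|G|\le r\}]\le Cr^{-2c}\omega(r)e^{ar^2/2}\qquad(a>1,\ c\ge0).$$

*Proof.* The identities follow by diagonalizing Σ′. For the rest, integrate against the Gamma$(m/2)$ density of $|G|^2/2$. Each integrand decays exponentially away from the endpoint $r^2/2$. ∎

**Lemma A.2 (Moment bounds).** *Let $1\le q\le2$. Independent Hilbert-valued variables satisfy $\mathbb E\|\sum_i(\xi_i-\mathbb E\xi_i)\|^q\le2^q\sum_i\mathbb E\|\xi_i\|^q$. Moreover,*
$$\mathbb EU_n(f)^2\le n^2\mathbb Ef^2,\qquad \mathbb E|U_n(f)|\le(n^2\mathbb E|f|^q)^{1/2}+2n^2\mathbb E|f|^q .$$

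*Proof.* For the first bound, symmetrize and use $(\sum\|\xi_i\|^2)^{q/2}\le\sum\|\xi_i\|^q$. The second holds because the terms of $U_n(f)$ are orthogonal and Π is an orthogonal projection. For the third, apply the second to $f\mathbf 1\{|f|\le1\}$, and the bound $\mathbb E|\Pi f|\le4\mathbb E|f|$ to the remainder. ∎

**Lemma A.3 ([dJ87], Proposition 3.2).** *Let $f=\Pi f$ depend on $n$, and write $f_{ij}=f(Y_i,Y_j)$ and $v=\mathbb Ef^2$. If*
$$n^{-2}\mathbb Ef_{12}^4+n^{-1}\mathbb E[f_{12}^2f_{13}^2]+\mathbb E[f_{12}f_{23}f_{34}f_{41}]=o(v^2),$$
*then $U_n(f)/\sqrt{\binom n2v}\Rightarrow\mathcal N(0,1)$.*

**Lemma A.4 (Poisson limit).** *Let $f$ be symmetric, depend on $n$, and take values in $[0,K]$. Assume that $\binom n2\mathbb P(f\in B)\to\nu(B)$ for all Borel $B\subset(0,K]$, with ν finite and diffuse, and that $n^3\mathbb P(f_{12}>0,f_{13}>0)\to0$. Then $\sum_{i<j}f_{ij}$ converges to the compound Poisson law with Lévy measure ν.*

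*Proof.* These are the hypotheses of [SB78, Theorem A], by which the number of pairs with $f_{ij}\in B$ is asymptotically Poisson with mean $\nu(B)$. Thus means and void probabilities converge. By Kallenberg's criterion [R87, Proposition 3.22], the nonzero values converge to a Poisson process with intensity ν. Values below η contribute at most $C\eta$ to the mean of the sum, so the sums converge. ∎

## B Proof of Theorem 3.2

**1. Add the diagonal.**

We have $nV_n=(n-1)T_n+D_n$, where $D_n$ sums $n$ copies of $e^{\lambda|G|^2}e^{\|W\|^2}$. The first factor has a regularly varying tail of index $1/(2\lambda)$, and the second has a finite moment of larger order. By Breiman's lemma [B65], the tail of the product is equivalent to that of the first factor times $\mathbb Ee^{\|W\|^2/(2\lambda)}$. Thus $n\mathbb P(e^{\|Y\|^2}>d_nx)\to x^{-1/(2\lambda)}$.

The stable limit theorem for i.i.d. sums gives $(D_n-ne_n)/d_n\Rightarrow\mathcal S_1$ if λ = 1/2, and $D_n/d_n\Rightarrow\mathcal S_{1/(2\lambda)}$ if λ > 1/2. For $V_n$, item 2 follows from (8). Item 3 follows from $ns_n/d_n\asymp(\ell^{-(m-1)/2}\log\ell)^\lambda\to0$.

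**2. Prove independence at λ = 1/2.**

Let $O=\{|g|>r\}$, where $n\omega(r)=\ell^{1/8}$. Then $r=b+o(1)$ and $e^{r^2/2}\asymp d_n\ell^{-1/8}$. Take $q\in(1,2]$ with $2q\lambda'<1$. By Lemmas A.1 and A.2, the centered contribution to $D_n/d_n$ of the points outside $O$ has $q$-th moment $O(\ell^{(1-q)/8})$. So up to $o_P(1)$, $(D_n-ne_n)/d_n$ is a function of $(Y_i\mathbf 1_O(Y_i))_i$.

Replace each $Y_i\in O$ by a fresh draw from $P_0(\cdot\mid O^c)$. The new sample is independent of $(Y_i\mathbf 1_O(Y_i))_i$. Let $f$ be the kernel in (6). It satisfies $\mathbb Ef\le\|\bar\mu_0\|^2$ and vanishes when one argument lies in $O$. Hence $\mathbb E|\Pi f(y,Y')|\le C$ for $y\in O$, and the mean of $|\Pi f|$ under the new sample is bounded too.

The replacement therefore changes $U_n(f)$ by $O(n^2\omega(r))=o(ns_n)$ in $L^1$. With (6), this proves item 1 for $V_n$.

**3. Plug in the estimators.**

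For parameters near $(0,\Sigma)$ and $B=(I-AA')^{-1}$, Gaussian integration gives
$$\langle\bar\mu_{\mathcal N(a,A)},\bar\mu_{\mathcal N(a',A')}\rangle=\det(B)^{1/2}\exp\Big(\langle a',Ba\rangle+\tfrac12\langle a,A'Ba\rangle+\tfrac12\langle a',BAa'\rangle\Big).$$
This expression is smooth when $A,A'$ carry the Hilbert–Schmidt norm, since their product is then a bounded bilinear map into the trace class. The squared distance between two embeddings is a mixed second difference of this function. So the embedding is locally Lipschitz in the parameters, and
$$\Xi_n:=\sqrt n\,\big(\bar\mu_{\mathcal N(\hat\mu,\hat\Sigma)}-\bar\mu_0\big)=O_P(1),\qquad \hat V_n=\|n^{-1/2}S_n-\Xi_n\|^2 .$$
It suffices to show that $\hat V_n-V_n=o_P(s_n)$. For λ > 1/2, this follows from $\|n^{-1/2}S_n\|=O_P(n^{\lambda-1/2+o(1)})$.

For λ = 1/2, fix γ ∈ (1,2). The embedding of a signed measure σ for the kernel $e^{\gamma\langle y,y'\rangle}$ has squared norm
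$$\|\sigma\|_\gamma^2=\sum_j\frac{\gamma^j}{j!}\Big\|\int y^{\otimes j}d\sigma\Big\|^2 .$$
By Cauchy–Schwarz, $|\langle S_n,\Xi_n\rangle|\le\|S_n\|_{1/\gamma}\|\Xi_n\|_\gamma$. The first factor is $O_P(\sqrt n)$, because $\mathbb Ee^{\|Y\|^2/\gamma}<\infty$. The second is $O_P(1)$, by the Lipschitz bound applied to γΣ. Hence $\hat V_n-V_n=O_P(1)$. ∎

## C Proofs of Theorem 4.2 and Proposition 4.4

**1. Separate the contaminated points.**

Let $\mathcal C$ be the set of indices drawn from the contaminating law, and let $N=|\mathcal C|$. Let $S^0$ and $S^1$ be the sums of $\bar\phi(Y_i)-\bar\mu_0$ outside and inside $\mathcal C$. Then
$$(n-1)T_n=(n-N-1)T^0+2\langle S^0,S^1\rangle+\sum_{i\ne j\in\mathcal C}h(Y_i,Y_j), \tag{11}$$
where $T^0$ is the statistic of the clean points. Since $N/n\to0$ in probability and $s_n$ is regularly varying, $T^0/s_n\Rightarrow Z$.

Under (1), put $F=\sum_{i\in\mathcal C}e^{\|Y_i\|^2/2}\ge N$ and $E=\sum_{i\ne j\in\mathcal C}e^{\langle Y_i,Y_j\rangle}\le F^2$. Then (11) becomes
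$$(n-1)T_n=(n-N-1)T^0+E+O\big((\|S^0\|+N)F\big). \tag{12}$$
Lemma A.2, with $q$ just below $1/\kappa$, gives $\|S^0\|+N=O_P(n^{\kappa+\eta})$ for every η > 0.

**2. Find the size of $E$ and $F$.**

Let $u=1-\beta$ and
$$\Psi=\max\{u-J(y)+\|y\|^2:\ J(y)\le u\}.$$
The maximum exists because $\{J\le u\}$ is compact and nonempty. Fix η > 0.

Cover $\{J\le u\}$ by finitely many open balls with centers $y_k$ in this set, such that $J\ge J(y_k)-\eta$ and $\|y\|^2\le\|y_k\|^2+\eta$ on their closures. Outside their union, $\inf J>u$. By (LD), with probability tending to one, all the $Y_i/b$ with $i\in\mathcal C$ fall in the union. The $k$-th ball contributes at most $n^{u-J(y_k)+\|y_k\|^2+2\eta+o(1)}$ to the mean of $F$. So $F\le n^{\Psi+3\eta}$ with probability tending to one.

By (R), there is $y$ with $J(y)<u$ and $u-J(y)+\|y\|^2>\Psi-\eta$. Take an open ball around $y$ in which all inner products exceed $\|y\|^2-\eta$. The number of $i\in\mathcal C$ with $Y_i/b$ in this ball is binomial, with mean at least $n^{u-J(y)-o(1)}\to\infty$. All terms of $E$ are positive, so $E\ge n^{2\Psi-5\eta}$ with probability tending to one.

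**3. Compare with the null fluctuations.**

If $\beta<\beta_L$, some $y$ satisfies $J(y)+(\kappa-\|y\|^2)_+<u$, so Ψ > κ. For small η, the term $E$ dominates (12), and $T_n/s_n\to\infty$ in probability. Since $\hat q/s_n$ is tight, the Type-II error tends to 0.

If $\beta>\beta_L$, every $y$ with $J(y)\le u$ satisfies $\kappa-\|y\|^2>u-J(y)$, so Ψ < κ. The last two terms of (12) are then $o_P(ns_n)$, and $T_n/s_n\Rightarrow Z$. Since $Z$ has no atom, the distribution functions of $T_n$ under $P_n$ and $P_0$ differ by $o(1)$ uniformly. Conditioning on $\hat q$ proves Theorem 4.2.

**4. Treat dense contamination.**

In Proposition 4.4, $N^2/(ns_n)\to c$ in probability, and $h$ is bounded on the support of $Q$. By the law of large numbers for U-statistics, the last term of (11) divided by $ns_n$ tends to $cL^2(Q,P_0)$ in probability.

Take $q=2$ if λ = 1/2, and $1/\lambda<q<\min(2,\lambda^{-2})$ otherwise. The variable
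$$\langle\bar\phi(Y),\bar\phi(y)-\bar\mu_0\rangle=e^{\langle Y,y\rangle}-e^{\langle\Sigma Y,Y\rangle/2}$$
is bounded in $L^q(P_0)$, uniformly for $y$ in the support of $Q$. Lemma A.2 gives $\mathbb E|\langle S^0,S^1\rangle|\le Cn\varepsilon_n\,n^{1/q}=o(ns_n)$, and (11) concludes the proof. ∎
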